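# Robust Distributed Inference with Dimension-Free Standard Errors up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust estimate is of little use for inference if outliers can destroy its standard error. We show that this happens to the linearly corrected bootstrap of regression τ-estimators: one outlier can make its percentile intervals unbounded. We then construct a distributed procedure whose estimates and standard errors both withstand any fraction of outliers below one half. For any prescribed contamination level below one half, every linear contrast is asymptotically normal and its bootstrap is consistent, uniformly over the entire contamination neighborhood. The asymptotic variance is at most a dimension-free multiple of the variance of least squares on clean data. Up to an additive logarithm of the total sample size, each node needs only $b\gg p$ observations, or $b\gg k\log(ep/k)$ for a $k$-sparse model. In the dense model the estimator is also equivariant and, under a slightly stronger size condition, fully efficient at the Gaussian. The construction combines a Kirszbraun-type extension in the observation weights with subsampling. It is not computationally efficient.

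## I. Introduction

Large data sets are spread over many machines, contain many variables, and are seldom clean. Mozafari-Majd and Koivunen [1] address these three difficulties together. After a robust selection stage, they combine the Bag of Little Bootstraps [2], τ-estimators [3] and the linearly corrected bootstrap of [4], [5]. Their aim is a confidence interval that remains short and reliable under heavy contamination. Their consistency theory concerns one distribution and a fixed number of predictors, and they leave high-dimensional theory open.

The underlying question goes back to Huber's minimax variance problem [6]: can the *sampling variability* of an estimator be controlled, and estimated, over a whole contamination neighborhood? Earlier work falls into three groups.

The first concerns uniform asymptotics in fixed dimension. Davies [7] constructed locally uniformly linearizable high-breakdown functionals for univariate location and scale. For MM-estimators of location with breakdown point 50%, Salibián-Barrera and Zamar [8] obtained uniform normality up to about 11% contamination. The extension to regression [9] also restricts the leverage of the outliers. Local instability of high-breakdown regression is discussed in [10].

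The second group concerns high-dimensional estimation. Depth and minimum distance estimators have dimension-free contamination bias [11], [12], but these results give no limit law or standard error. Donoho and Montanari [13] show that the variance of Huber's estimator can break down when the dimension is proportional to the sample size.

The third group concerns algorithmic stability [14]–[16]. Soloff, Barber and Willett [14] show that subsample averaging bounds the trace of the jackknife covariance. Used for a single regression contrast, a trace bound loses a factor of order $p$. We need a bound on the largest eigenvalue.

The contributions are as follows.

- One outlier breaks down the linearly corrected bootstrap of τ-estimators. Theorems 3 and 4 of [1] therefore fail under replacement contamination (Theorem 1).
- A new procedure has bootstrap standard errors of the clean order $n^{-1/2}$, in all directions at once, on every sample within distance less than $1/2$ of the model (Theorem 2).
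- Its normal and bootstrap approximations hold uniformly over full neighborhoods of any prescribed radius below $1/2$. The constants do not depend on the dimension or the number of nodes, and sparse models with $p\gg n$ are included (Theorem 3).
- In the dense model it is equivariant and fully efficient. It is centered at the true coefficient whenever the errors are conditionally symmetric (Theorem 4).

To our knowledge, no earlier estimator combines dimension-free bias with dimension-free variance over such neighborhoods.

Several ingredients are borrowed. Minimum distance sets, and the role of Hilbertian distances in controlling variance, come from Donoho and Liu [17]. Our fit is modeled on explicit Kirszbraun formulas [18] and on Lasry–Lions regularization [19]. Jackknife inference for subsample averages follows the approach of [20], [21].

Section II fixes the model, Section III defines the procedure, and Section IV states the results. Section V concludes. All proofs are in the appendices.

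## II. Overview

### A. Data Model

There are $s$ nodes, each holding $b$ observations $z_i=(x_i,y_i)\in\mathbb R^{p+1}$, and $n=sb$. A positive definite matrix $V$ describes the Gaussian regression model $N_V=\mathcal N(0,V)$, in which

$$x\sim\mathcal N(0,\Sigma_V),\qquad y\mid x\sim\mathcal N(x^T\beta_V,\sigma_V^2).$$

Put $A_V=\Sigma_V/\sigma_V^2$ and $|\theta|_V^2=\theta^TA_V\theta$. On clean data, least squares has asymptotic covariance $A_V^{-1}/n$. We write $|\cdot|$ for the Euclidean norm.

For finite measures, let

$$\|\mu-\mu'\|=\sup_{E\in\mathcal C}|\mu(E)-\mu'(E)|,$$

where $\mathcal C$ is a class of slabs $\{z:|u^Tz|\le1\}$ that includes the case $u=0$. We consider two models.

- **Dense model.** All $V$ and $u$ are allowed, and $d=p$.
- **Sparse model.** The vector $\beta_V$ has at most $k\le p/2$ nonzero entries, and the eigenvalues of $\Sigma_V$ lie in a given interval $[\chi^{-1},\chi]$. At most $2k$ of the first $p$ entries of $u$ are nonzero, and $d=k\log(ep/k)$.

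The neighborhood $\{P:\|P-N_V\|\le\epsilon\}$ contains the total variation ball of radius $\epsilon$. It allows arbitrary outliers in both $x$ and $y$ and imposes no moment conditions.

### B. Assumptions

Theorems 2 and 3 use only the following two properties, so they also apply to other models that have them.

- **(A1)** The VC dimension of $\mathcal C$ is at most an absolute multiple of $d$.
- **(A2)** For each $\kappa<1$ there is $\Lambda_\kappa\ge1$ such that $\|N_V-N_W\|\le\kappa$ implies
$$\Lambda_\kappa^{-1}A_W\preceq A_V\preceq\Lambda_\kappa A_W,\qquad |\beta_V-\beta_W|_W\le\Lambda_\kappa\|N_V-N_W\|.$$

**Lemma 1:** *Both models satisfy (A1) and (A2). The constant $\Lambda_\kappa$ depends only on $\kappa$, and on $\chi$ in the sparse model. In the dense model we may also require $V\preceq\Lambda_\kappa W$.*

### C. The Linearly Corrected Bootstrap

We recall the procedure RSOB-τ of [1]. Let $\rho_0,\rho_1$ be bisquare functions with cut-offs $c_0\le c_1$, and let $0<\delta\le1/2$. Put $r_i=y_i-x_i^T\beta$ and $\tilde r_i=r_i/\sigma$. The M-scale $\sigma=\hat\sigma(\beta)$ solves $b^{-1}\sum\rho_0(\tilde r_i)=\delta$. The τ-estimate minimizes $\tau^2(\beta)=\hat\sigma^2b^{-1}\sum\rho_1(\tilde r_i)$.

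The pair $\hat\theta=(\hat\beta,\hat\sigma)$ is a fixed point of $f=(f_1,f_2)$, where

$$f_1=\Big(\sum w_ix_ix_i^T\Big)^{-1}\sum w_ix_iy_i,\qquad f_2=\frac{\sigma}{b\delta}\sum\rho_0(\tilde r_i),$$

$$w_i=\frac{\varphi(\tilde r_i)}{r_i},\qquad \varphi=w_\tau\rho_0'+\rho_1',\qquad w_\tau=\frac{\sum[2\rho_1(\tilde r_i)-\rho_1'(\tilde r_i)\tilde r_i]}{\sum\rho_0'(\tilde r_i)\tilde r_i}.$$

Let $\omega^*$ be multinomial with $n$ trials and $b$ equally likely cells. Define $f^*$ by multiplying the $i$th term of each sum by $\bar\omega_i=b\omega_i^*/n$. The bootstrap replicate is

$$\hat\theta^{R*}=\hat\theta+[I-\nabla f(\hat\theta)]^{-1}\big(f^*(\hat\theta)-\hat\theta\big).\tag{1}$$

For $n=b$ this is the fast and robust bootstrap.

## III. The Proposed Robust Inference Procedure

Fix $\bar\epsilon\in(0,1/2)$ and a subsample size $m$. Set

$$\gamma=\frac{1/2-\bar\epsilon}{5},\quad \Lambda=\Lambda_{1-4\gamma},\quad K=\frac{4\Lambda^3}{\gamma},\quad L=\frac{15K}{\gamma},\quad \eta=C_0\sqrt{\frac{d+\log m}{m}},$$

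where $C_0$ is a large absolute constant. From here on, $C$ and $C_1$ depend only on $\bar\epsilon$ and $\Lambda$, and $C_t$ may also depend on $t$. We assume

$$C_1(d+\log n)\le m\le b/2,\tag{2}$$

with $C_1$ large. In particular, $\eta\le\gamma\le1/10$.

### A. Stage I: Plausible Models

For a probability measure $Q$, let

$$\Theta(Q)=\{V:\|Q-N_V\|\le1/2\}.$$

Node $j$ uses $\Theta(Q_j)$, where $Q_j$ is its empirical law. If no $N_V$ is at distance less than $1/2$ from $Q_j$, the node outputs zero.

### B. Stage II: Robust Inference

Fix a set $\Theta$ and points $z_1,\dots,z_m$. For $a\in\mathbb R^m$ write $\mu_a=\sum a_i^2\delta_{z_i}$.

In the dense model, call a pair $(\mu,V)$ *exact* if, with $r=y-x^T\beta_V$,

$$\|\mu-N_V\|\le\eta,\qquad \int xr\,d\mu=0,\qquad \int r^2xx^T\,d\mu\preceq49\,\sigma_V^2\Sigma_V.$$

In the sparse model no pair is exact. Exact pairs serve only to secure efficiency. Define the penalty

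$$\pi(\mu,V)=\begin{cases}0,&(\mu,V)\text{ exact},\\ K^2(\|\mu-N_V\|+\eta)^2,&\text{otherwise}.\end{cases}$$

A *candidate* is a triple $(V,c,\nu)$ with $V\in\Theta$, $c\in\mathbb R^m$, and $\nu$ a finitely supported nonnegative measure of mass $|\nu|$. It reweights the points and may add fictitious ones. Let

$$J_\Theta(\theta,\xi)=\sup_{(V,c,\nu)}\Big\{|\theta-\beta_V|_V^2-\pi(\mu_c+\nu,V)-L^2\big(|c-\xi|^2+|\nu|\big)\Big\}.\tag{3}$$

The fit $g_\Theta(a)$ is the $\theta$-component of the minimizer over $\mathbb R^p\times\mathbb R^m$ of

$$F_a(\theta,\xi)=J_\Theta(\theta,\xi)+2L^2|\xi-a|^2.\tag{4}$$

Thus $g_\Theta(a)$ is a center of the coefficients that become plausible after a small reweighting. Finally, let

$$h_\Theta(z_1,\dots,z_m)=\mathbb E_a\,g_\Theta(a),\qquad a_i\ \text{independent and uniform on }[0,\sqrt{3/m}].\tag{5}$$

The function $h_\Theta$ is symmetric. The suprema run over Borel families, so all these maps are universally measurable.

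**Algorithm 1.** At node $j$, with $\Theta=\Theta(Q_j)$:

1. Let $\hat\beta_j$ be the average of $h_\Theta$ over all $m$-subsets of the node's data.
2. Let $H_i$ be the average over the subsets containing $i$. Put $\hat\psi_i=m(H_i-\hat\beta_j)$ and $\hat\Omega_j=b^{-1}\sum\hat\psi_i\hat\psi_i^T$.
3. Form the replicates $\hat\beta_j^*=\hat\beta_j+n^{-1}\sum\omega_i^*\hat\psi_i$. For a contrast $v$, let $\hat q_{t,j}$ be the $t$-quantile of the bootstrap law of $v^T\hat\beta_j^*$.

The fusion center returns $\hat\beta=s^{-1}\sum\hat\beta_j$ and $\hat q_t=s^{-1}\sum\hat q_{t,j}$.

The resampling weights and the fusion rule are those of [1]. Since $\sum\hat\psi_i=0$, the replicates have mean $\hat\beta_j$ and covariance $\hat\Omega_j/n$.

## IV. Statistical Robustness and Consistency Properties

### A. Breakdown of RSOB-τ

**Theorem 1:** *Fix $p$, a contrast $v\ne0$ and $t\in(0,1/2)$. Let $z_1,z_2,\dots$ be i.i.d. from $N_W$, and let $n=n(b)\ge b$. Almost surely, for all large $b$, there is a bounded sequence of replacements for the single observation $z_b$ along which:*

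1. *the τ-estimate is unique and bounded, and the inverse in (1) exists;*
2. *the bootstrap quantiles of $v^T\hat\beta^{R*}$ satisfy $\max(|q_t^*|,|q_{1-t}^*|)\to\infty$.*

***Proof:*** See Appendix B.

The interval therefore has replacement breakdown point $1/b$. The argument in [1] assumes that the correction matrix is bounded whenever the estimate is. In fact, a point with $|x|$ of order $\sqrt b$, placed on the descending part of the score, can cancel the curvature of the objective. The theorem includes S-estimators, by taking $c_0=c_1$.

### B. Robustness of the Proposed Procedure

**Theorem 2:** *Let the data at node $j$ be arbitrary, and suppose that $\epsilon=\|Q_j-N_W\|<1/2$ for some $W$ in the model. With $\kappa=1/2+\epsilon$,*

$$|\hat\beta_j-\beta_W|_W\le2\Lambda_\kappa^2,\qquad \hat\Omega_j\preceq\Lambda_\kappa L^2A_W^{-1}.$$

*If $\epsilon\le\bar\epsilon$, then also $|\hat\beta_j-\beta_W|_W\le C(\epsilon+\eta)$.*

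***Proof:*** See Appendix C.

A clean sample has $\epsilon=O_P(\sqrt{d/b})$, and replacing a fraction of the points increases $\epsilon$ by at most that fraction. Hence the estimate and its standard errors have breakdown point at least $1/2-O_P(\sqrt{d/b})$. By Chebyshev's inequality, so does every bootstrap quantile.

### C. Uniform Validity

For a law $P$, take $z_1,\dots,z_m$ i.i.d. from $P$ and define

$$T(P)=\mathbb E\,h_{\Theta(P)},\qquad \psi_P(z)=m\big(\mathbb E[h_{\Theta(P)}\mid z_1=z]-T(P)\big),\qquad \Omega(P)=\mathbb E\,\psi_P\psi_P^T.$$

The next theorem is the main result.

**Theorem 3:** *Assume (2). Let the $n$ observations be i.i.d. from any $P$ with $\epsilon=\|P-N_W\|\le\bar\epsilon$. Then*

$$|T(P)-\beta_W|_W\le C(\epsilon+\eta),\qquad \Omega(P)\preceq C A_W^{-1}.\tag{6}$$

*Normalize $v$ by $v^TA_W^{-1}v=1$, and put $\varsigma^2=v^T\Omega(P)v$. On an extended probability space there is a standard normal $Z$ such that, for every $t\in(0,1)$,*

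$$\mathbb E\min\Big\{1,\ \big|\sqrt n\,v^T(\hat\beta-T(P))-\varsigma Z\big|+\big|\sqrt n(\hat q_t-v^T\hat\beta)-\varsigma\Phi^{-1}(t)\big|\Big\}\le C_t\sqrt{\frac mb}.\tag{7}$$

***Proof:*** See Appendix D.

If $b/(d+\log n)\to\infty$, one can choose $m$ so that both $\eta$ and $m/b$ tend to zero.

For coverage, put $\zeta=(m/b)^{1/4}$. Markov's inequality applied to (7) gives

$$\mathbb P\Big(\hat q_{\alpha/2}-\frac{\zeta}{\sqrt n}\le v^TT(P)\le\hat q_{1-\alpha/2}+\frac{\zeta}{\sqrt n}\Big)\ge1-\alpha-C_\alpha\zeta$$

uniformly over the neighborhood. The widening covers the possibility that $\varsigma$ is near zero. By (A2), its unit can be computed from any $V\in\Theta(Q_1)$ in place of $W$. Without widening, Markov's inequality at level $\zeta\sqrt\varsigma$ shows that the coverage is within $C_\alpha\zeta/\sqrt\varsigma$ of $1-\alpha$.

A bias of order $\epsilon$ in (6) is unavoidable. Two Gaussian models whose coefficients differ by that amount lie in each other's neighborhoods.

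In the sparse model, Theorem 3 needs neither a selection stage nor a minimum signal strength. If a selection stage is used as in [1], the dense procedure can be run on the selected columns. The probability statements then change by at most the probability of incorrect selection.

### D. Equivariance and Efficiency

**Theorem 4:** *In the dense model, under the assumptions of Theorem 3, the following hold.*

1. *The functional $T$ is regression, scale and affine equivariant. So is $\hat\beta_j$, on the samples covered by Theorem 2.*
2. *If $y-x^T\beta_0$ is symmetric given $x$ under $P$, then $T(P)=\beta_0$.*
3. *If $P=N_W$ and $m\ge C_1p\log^2m$, then*
$$\mathbb E\Big(v^T\psi_P(z)-v^T\Sigma_W^{-1}x(y-x^T\beta_W)\Big)^2\le C\eta^2.$$
*In particular, $|\varsigma-1|\le C\eta$.*

***Proof:*** See Appendix E.

Under symmetric contamination, with arbitrary leverage and heteroscedasticity, the intervals thus cover the true coefficient and have length $O(n^{-1/2})$. On Gaussian data they agree to first order with the least squares intervals.

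## V. Conclusion

A high breakdown point for an estimate does not protect its linearized bootstrap. Nevertheless, robustness of the entire inference is attainable. Dimension-free bias, dimension-free variance and a uniformly valid bootstrap are compatible at every contamination level below one half.

The result concerns what is statistically possible. The supremum in (3) is nonconvex, we give no polynomial-time algorithm, and the constants are large. The bias bound contains $\eta$, which is governed by $m$ rather than $n$. Efficient relaxations, the sharp variance constant and a uniform lower bound on $\varsigma$ remain open.

## Appendix A: Auxiliary Results

**Proof of Lemma 1.** A slab is an intersection of two half-spaces. The sparse class is a union of $\binom p{2k}$ classes of VC dimension $O(k)$. This gives (A1).

Let $e=\|N_V-N_W\|\le\kappa$. Rescale an admissible $u\ne0$ so that the two standard deviations of $u^Tz$ are $\exp(\pm\lambda)$ with $\lambda\ge0$. For standard normal $Z$,

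$$\mathbb P\big(\exp(-\lambda)<|Z|\le\exp\lambda\big)\le e.$$

The left side increases from 0 to 1 and has positive slope at zero. Hence $\lambda\le C_\kappa e$.

In the dense model this gives $\exp(-4C_\kappa e)W\preceq V\preceq\exp(4C_\kappa e)W$. Transform the regression so that $W=I$. The block $\Sigma_V$ and its Schur complement $\sigma_V^2$ obey the same bounds, and $|\Sigma_V\beta_V|\le\|V-I\|_{\rm op}\le C_\kappa'e$. This proves (A2).

In the sparse model, apply this argument to $(x_S,y)$, where $S$ has size $2k$ and contains both supports. It compares the coefficients and the residual variances. The eigenvalue condition compares $\Sigma_V$ with $\Sigma_W$. ∎

**A sampling bound.** Let $a$ be as in (5). Draw $z_1,\dots,z_m$ i.i.d. from $Q$, or without replacement from a sample with empirical law $Q$. Then, for an absolute constant $C'$,

$$\mathbb E\|\mu_a-Q\|\le C'\sqrt{d/m}.\tag{8}$$

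To see this, apply the VC chaining bound [22, Ch. 8] to the empirical process and to the process with centered multipliers $a_i^2-1/m$. Sampling without replacement reduces to the i.i.d. case by Hoeffding's convex comparison [23, Thm. 4], whose proof applies to vector sums.

In the i.i.d. case, the bounded differences inequality also gives

$$\mathbb P\big(\|\mu_a-Q\|>C'\sqrt{d/m}+u\big)\le\exp(-mu^2/5).\tag{9}$$

The same bounds hold for the unweighted empirical law.

**Normalization.** In Lemmas 2 and 3 and Appendices C and D, choose parameter coordinates with $\beta_W=0$ and $A_W=I$, and take $|v|=1$. Call $\Theta$ *$\kappa$-close* if $W\in\Theta$ and $\|N_V-N_W\|\le\kappa$ for all $V\in\Theta$. Let $h_{-i}$ be (5) with $a_i$ set to zero.

**Lemma 2 (stability):** *Let $\Theta$ be $\kappa$-close. For all points $z_1,\dots,z_m$:*

1. *The minimizer of (4) exists and is unique, and $|g(a)|\le2\Lambda_\kappa^2$.*
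2. *$|g(a)-g(a')|\le\sqrt{\Lambda_\kappa}\,L|a-a'|$.*
3. *$h_{-i}$ does not depend on $z_i$, and*
$$\sum_{i=1}^m\big(v^T(h-h_{-i})\big)^2\le\frac{\Lambda_\kappa L^2}{m}.\tag{10}$$

*Proof.* The function $J+L^2|\xi|^2-\Lambda_\kappa^{-1}|\theta|^2$ is a finite supremum-valued envelope of convex functions, hence convex. So $F_a$ is a convex function plus $\Lambda_\kappa^{-1}|\theta|^2+L^2|\xi|^2$, and it has a unique minimizer.

If $|\theta|>2\Lambda_\kappa^2$, then $|\theta|_V>2|\beta_V|_V$ for all $V\in\Theta$. This gives $J(0,\xi)\le J(\theta,\xi)$, so such a $\theta$ cannot be the unique minimizer. Part 1 follows.

Let $(\theta,\xi)$ and $(\theta',\xi')$ minimize $F_a$ and $F_{a'}$. Adding the two strong convexity inequalities gives

$$2\Lambda_\kappa^{-1}|\theta-\theta'|^2+2L^2|\xi-\xi'|^2\le4L^2\langle\xi-\xi',a-a'\rangle\le2L^2|\xi-\xi'|^2+2L^2|a-a'|^2.$$

This proves part 2.

The function $J$ is even in $\xi_i$. If $a_i=0$, uniqueness therefore forces $\xi_i=0$. When $\xi_i=0$, the atom $c_i^2\delta_{z_i}$ can be moved into $\nu$ without changing the value of a candidate. The supremum may then be restricted to $c_i=0$, and $z_i$ disappears from the problem.

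Put $\phi=v^Tg$ and $\ell=\sqrt{3/m}$. Integrating by parts in $a_i$ gives

$$v^T(h-h_{-i})=\mathbb E\big[(\ell-a_i)\,\partial_i\phi(a)\big].$$

Since $\mathbb E(\ell-a_i)^2=1/m$, Cauchy–Schwarz bounds the sum in (10) by $m^{-1}\mathbb E|\nabla\phi|^2$. Part 2 completes the proof. ∎

In particular, replacing one point changes $v^Th$ by at most $2L\sqrt{\Lambda_\kappa/m}$.

**Lemma 3 (accuracy and locality):** *Let $\Theta$ be $(1-4\gamma)$-close, let $|a|\le\sqrt3$, and put $\Delta=\|\mu_a-N_W\|$.*

1. *The minimizer of (4) satisfies $|\theta|^2+L^2|\xi-a|^2\le2K^2(\Delta+\eta)^2$.*
2. *Let $\Theta_a=\{V:\|\mu_a-N_V\|\le1/2-\gamma\}$. If $\Theta_a\subseteq\Theta$ and $\Delta+\eta\le1/2-3\gamma$, then $g_\Theta(a)=g_{\Theta_a}(a)$.*

*Proof.* For a candidate, put $R^2=|c-a|^2+|\nu|$ and $D=\|\mu_c+\nu-N_V\|$. If $R\le1$, then

$$\|\mu_c+\nu-\mu_a\|\le2\sqrt3R+R^2\le5R.\tag{11}$$

Hence $\|N_V-N_W\|\le\Delta+D+5R$, which also holds trivially when $R>1$. By (A2),

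$$|\beta_V|_V^2\le3\Lambda^3(\Delta^2+D^2+25R^2).\tag{12}$$

The cost $L^2R^2$ absorbs the last term. The penalty absorbs $3\Lambda^3D^2$ unless the pair is exact, in which case $D\le\eta$. Thus $F_a(0,a)\le K^2(\Delta+\eta)^2$. On the other hand, the candidate $(W,a,0)$ gives

$$F_a(\theta,\xi)\ge|\theta|^2+L^2|\xi-a|^2-K^2(\Delta+\eta)^2.$$

This proves part 1.

For part 2, note that $W\in\Theta_a$, and let $(\theta,\xi)$ be the minimizer for $\Theta_a$. Part 1 gives $|\xi-a|\le K/L=\gamma/15$. The candidate $(W,\xi,0)$ and (11) then give

$$J_{\Theta_a}(\theta,\xi)\ge-K^2(1/2-8\gamma/3)^2.$$

Consider a candidate with $V\in\Theta\setminus\Theta_a$. By Lemma 2, $|\theta-\beta_V|_V^2\le9\Lambda^5\le K^2\gamma^2$. There are two cases.

- If $|c-\xi|^2+|\nu|\ge(\gamma/15)^2$, its reweighting cost is at least $K^2$.
- Otherwise $R\le2\gamma/15$, so $D\ge1/2-5\gamma/3>\eta$. Its penalty is then at least $K^2(1/2-5\gamma/3)^2$.

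In both cases its value is at most

$$K^2\gamma^2-K^2(1/2-5\gamma/3)^2\le-K^2(1/2-8\gamma/3)^2.$$

So $J_\Theta=J_{\Theta_a}$ at $(\theta,\xi)$. Since $J_\Theta\ge J_{\Theta_a}$ everywhere, the two minimizers coincide. ∎

## Appendix B: Proof of Theorem 1

By equivariance, take $W=I$ and let $v$ be the first basis vector. Limits in $b$ hold almost surely. The symbols $O_P$ and $o_P$ refer to resampling.

**1) The local objective.** Let $\mathcal T(\beta,r)$ be $b\tau^2$ computed with the last residual replaced by a free variable $r$. Let $s_0,\tau_0,w_0$ be the population values of $\hat\sigma,\tau,w_\tau$ for standard normal residuals. Put

$$\varrho(r)=s_0^2\,(w_0\rho_0+\rho_1)(r/s_0).$$

A clean residual has law $\mathcal N(0,1+|\beta|^2)$. The Glivenko–Cantelli theorem for half-spaces therefore gives $\mathcal T/[b(1+|\beta|^2)]\to\tau_0^2$, uniformly in $(\beta,r)$.

The bisquare functions are $C^2$ and constant outside a compact set. Implicit differentiation of the scale equation and the uniform law of large numbers give, uniformly in $|\beta|\le1$ and $r$,

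$$b^{-1}\nabla_\beta^2\mathcal T\to2\tau_0^2I,\qquad \partial_r\mathcal T=\hat\sigma\,\varphi(r/\hat\sigma).$$

Here $\hat\sigma$ and $w_\tau$ have $\beta$-derivatives $O(1)$ and $r$-derivatives $O(1/b)$. For the bisquare, $w_\tau\ge0$, so $\mathcal T$ is nondecreasing in $|r|$.

Let $\beta^\circ$ minimize $\mathcal T(\cdot,0)$. Then $\beta^\circ\to0$, and

$$\mathcal T(\beta^\circ+u/\sqrt b,r)-\mathcal T(\beta^\circ,0)\longrightarrow\tau_0^2|u|^2+\varrho(r)\tag{13}$$

in $C^2$, uniformly for bounded $u$ and all $r$. The left side is at least a positive multiple of $\min(|u|^2,b)$.

Minimize the left side over $u_2,\dots,u_p$, and now write $u$ for $u_1$. Call the result $G(u,r)$. For bounded $u$ the partial minimizer is unique, by strong convexity. The implicit function theorem gives $G\to G_\infty=\tau_0^2u^2+\varrho(r)$ in $C^2$.

**2) A flat point.** The curvature of a level curve of $G$ has the sign of

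$$\mathcal K=G_{uu}G_r^2-2G_{ur}G_uG_r+G_{rr}G_u^2.$$

For $G_\infty$ this equals $2\tau_0^2(\varrho'^2+2\tau_0^2u^2\varrho'')$. At $r=c_1s_0-e$ with $e\downarrow0$, there is $\lambda_0>0$ such that

$$\varrho(\infty)-\varrho\sim\lambda_0e^3,\qquad \varrho'\sim3\lambda_0e^2,\qquad \varrho''\sim-6\lambda_0e.$$

Choose $\tau_0^2u^2=0.9(\varrho(\infty)-\varrho(r))$. The bracket is then asymptotic to $(9-10.8)\lambda_0^2e^4<0$. So the curvature is negative at some point below a fixed level $c_*<\varrho(\infty)$.

For large $b$, the set $\{G\le c_*\}$ is compact, and its only critical point is the nondegenerate minimum at the origin. Its positive sublevel sets are therefore topological discs. Moreover, $\mathcal K$ is positive on a punctured neighborhood of the origin and negative somewhere.

Let $c^\dagger>0$ be the lowest positive level at which $\mathcal K$ vanishes, say at $(u^\dagger,r^\dagger)$. Every lower level curve is simple, closed and positively curved, so it bounds a strictly convex set. Near the axis $r=0$ the Hessian of $G$ is positive definite. Thus $r^\dagger$, and with it $G_r(u^\dagger,r^\dagger)$, is bounded away from zero uniformly in $b$.

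Take points $(u_l,r_l)\to(u^\dagger,r^\dagger)$ on lower levels. Write their tangent lines as $r=y_l'-\lambda_lu$. The slopes converge to some $\lambda=O(1)$. Replace $z_b$ by

$$x=\lambda_l\sqrt b\,v,\qquad y=y_l'+x^T\beta^\circ.$$

Minimizing $\tau^2$ now amounts to minimizing $G$ on the tangent line. By strict convexity of the sublevel set, $(u_l,r_l)$ is the unique global minimizer.

The second derivative of $G$ along the line is $\mathcal K/G_r^2$, which is positive and tends to zero. It is the Schur complement, in the first coordinate, of the Hessian $\mathcal H_l$ of $\tau^2$. Hence $\mathcal H_l\succ0$ converges to a singular matrix $\mathcal H^\dagger$. By (13),

$$\mathcal H^\dagger=2\tau_0^2I+\lambda^2\varrho''(r^\dagger)vv^T+o(1).$$

Its kernel is therefore spanned by a unit vector $v^\dagger=v+o(1)$.

**3) The replicates.** Let $M_{11},M_{12},M_{21},M_{22}$ be the blocks of $I-\nabla f$, and put $B=b^{-1}\sum w_ix_ix_i^T$. The scalar $M_{22}=(b\delta)^{-1}\sum\rho_0'(\tilde r_i)\tilde r_i$ has a positive limit. Along $\sigma=\hat\sigma(\beta)$,

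$$\beta-f_1=B^{-1}\nabla\tau^2/\hat\sigma,\qquad \sigma-f_2=0.$$

Differentiating at the estimate gives $M_{11}-M_{12}M_{22}^{-1}M_{21}=B^{-1}\mathcal H_l/\hat\sigma$. So the inverse in (1) exists, and

$$\hat\beta^{R*}-\hat\beta=\hat\sigma\mathcal H_l^{-1}Y^*,\qquad Y^*=B(f_1^*-\hat\beta)-BM_{12}M_{22}^{-1}(f_2^*-\hat\sigma).$$

Consider a resample for which, at the limiting data set, $Y^*$ is defined and $v^{\dagger T}Y^*\ne0$. For this resample $|v^T\hat\beta^{R*}|\to\infty$ as $l\to\infty$. We show that such resamples have probability tending to one.

At the limiting data set, for a constant $\alpha_0>0$,

$$B=\alpha_0I+w_b\lambda^2vv^T+o(1),\qquad B^*=\alpha_0I+\bar\omega_bw_b\lambda^2vv^T+o_P(1),$$

where $0\le w_b=O(1)$ and $\bar\omega_b=O_P(1)$.

The clean predictors are centered and independent of the errors, and the outlier contributes $O(b^{-1/2})$ to averages that are linear in $x$. Hence

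$$BM_{12}=-\partial_\sigma\Big[b^{-1}\sum\varphi(\tilde r_i)x_i\Big]=o(1),\qquad b^{-1}\sum\bar\omega_i\rho_0'(\tilde r_i)x_i=o_P(1).$$

Also $f_2^*-\hat\sigma$ and $w_\tau^*-w_\tau$ are $O_P(n^{-1/2})$. The vector $X^*=n^{-1/2}\sum\omega_i^*\varphi(\tilde r_i)x_i$ is centered with bounded covariance. Combining these facts,

$$\sqrt n\,v^{\dagger T}Y^*=\frac{\alpha_0+w_b\lambda^2}{\alpha_0+\bar\omega_bw_b\lambda^2}\,v^TX^*+o_P(1).$$

Condition on $\omega_b^*$, which is $o_P(n)$. Then $v^TX^*$ is a constant plus a normalized sum of $n-\omega_b^*$ i.i.d. clean terms. Their variance has a positive limit and their third moments are bounded. By the Berry–Esseen theorem, $v^TX^*$ is bounded away from zero in probability, and so is the prefactor. This proves the claim.

For large $b$, the diverging resamples have probability greater than $2t$. Since $[q_t^*,q_{1-t}^*]$ carries mass at least $1-2t$, it cannot remain bounded along any subsequence. ∎

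## Appendix C: Proof of Theorem 2

The set $\Theta(Q_j)$ is $\kappa$-close, so Lemma 2 gives the first bound. If $\epsilon\le\bar\epsilon$, the set is $(1-4\gamma)$-close. Averaging Lemma 3(1) and using (8) gives the last bound.

For the covariance, put $u_i=v^T\hat\psi_i$ and $\bar u^2=b^{-1}\sum u_i^2$. Let $B$ be a uniform $m$-subset and $u(B)=\sum_{i\in B}u_i$. Write $\phi(B)=v^Th(z_B)$ and $\phi(B\setminus i)=v^Th_{-i}(z_B)$. By Lemma 2, the latter depends only on $B\setminus i$. Since $\sum u_i=0$,

$$\bar u^2=\frac mb\sum_iu_i\,v^TH_i=\mathbb E[\phi(B)u(B)].$$

For $i\in B$, put $u_i'=u_i+u(B\setminus i)/(b-m+1)$. If $i$ is uniform in $B$, then $u_i'$ is $u_i$ minus its conditional mean given $B\setminus i$. Therefore

$$\mathbb E\sum_{i\in B}u_i'\phi(B\setminus i)=0,\qquad \mathbb E\sum_{i\in B}u_i'^2\le m\bar u^2.$$

Also $\sum_{i\in B}u_i'=\frac b{b-m+1}u(B)$. By Cauchy–Schwarz and (10),

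$$\bar u^2\le\frac{b\,\bar u^2}{b-m+1}=\mathbb E\sum_{i\in B}u_i'\big(\phi(B)-\phi(B\setminus i)\big)\le\bar u\,L\sqrt{\Lambda_\kappa}.$$

Hence $v^T\hat\Omega_jv\le\Lambda_\kappa L^2$ for every unit vector $v$. ∎

## Appendix D: Proof of Theorem 3

Put $\Gamma=\Lambda L^2$ and $\psi=v^T\psi_P$. The set $\Theta(P)$ is $(1-4\gamma)$-close.

**1) Bias and variance.** Lemma 3(1) and (8) give the bias bound. The Efron–Stein inequality [21] and (10) give

$$\operatorname{Var}(v^Th)\le\mathbb E\sum_i\big(v^T(h-h_{-i})\big)^2\le\Gamma/m.$$

Let $e_l$ be the total variance of the order-$l$ terms in the Hoeffding decomposition of $v^Th$. Then $\sum e_l\le\Gamma/m$ and $e_1=\varsigma^2/m$. Thus $\varsigma^2\le\Gamma$, which proves (6). The remark after Lemma 2 gives $|\psi|\le2\sqrt{\Gamma m}$.

**2) Removing the dependence on $\Theta(Q_j)$.** Let $\tilde\beta_j$ and $\tilde\psi_i$ be computed with $\Theta(P)$ in place of $\Theta(Q_j)$. By (2) and (9), each of the events $\|Q_j-P\|>\gamma/2$ and $\|\mu_a-P\|>\gamma/2$ has probability at most $n^{-4}$.

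Let $\mathcal E$ be the event that $\|Q_j-P\|\le\gamma/2$ for all $j$. Then $\mathbb P(\mathcal E^c)\le n^{-3}$, and on $\mathcal E$ every $\Theta(Q_j)$ is $(1-4\gamma)$-close.

If in addition $\|\mu_a-P\|\le\gamma/2$, then $\Theta_a\subseteq\Theta(P)\cap\Theta(Q_j)$ and $\Delta+\eta\le1/2-3\gamma$. The two fits then agree, by Lemma 3(2). Otherwise they differ by at most $4\Lambda^2$. Consequently

$$\mathbb E\big[|\hat\beta_j-\tilde\beta_j|;\mathcal E\big]\le Cn^{-4},\qquad \mathbb E\big[|\hat\psi_i-\tilde\psi_i|^2;\mathcal E\big]\le Cn^{-2}.$$

These errors are negligible in (7).

**3) Normal approximation.** Write the U-statistic $U=v^T\tilde\beta_j$ as

$$U=v^TT(P)+b^{-1}\sum_i\psi(z_i)+\mathcal R.$$

Its order-$l$ part has variance $\lambda_l(b)e_l$, where $\lambda_l(b)=\binom ml/\binom bl\le(m/b)^l$. Hence $\mathbb E\mathcal R=0$ and $\mathbb E\mathcal R^2\le\Gamma m/b^2$. The nodes are independent, so $\sqrt n$ times the average remainder has second moment at most $\Gamma m/b$.

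For i.i.d. centered variables with variance $\varsigma^2>0$, the mean central limit theorem [24] bounds the Wasserstein-1 distance between $n^{-1/2}\sum\psi(z_i)$ and $\mathcal N(0,\varsigma^2)$ by $\mathbb E|\psi|^3/(\varsigma^2\sqrt n)$. Here this is at most $2\sqrt{\Gamma m/n}$. An optimal coupling supplies $Z$ and bounds the first term of (7). If $\varsigma=0$, any $Z$ will do.

**4) Standard errors.** Let $U_{-i}$ and $\mathcal R_{-i}$ be computed without observation $i$. Then $v^T\tilde\psi_i=(b-m)(U-U_{-i})$. Since $\mathcal R$ is the average of the exchangeable variables $\mathcal R_{-i}$,

$$\mathbb E(\mathcal R-\mathcal R_{-i})^2=\mathbb E\mathcal R_{-i}^2-\mathbb E\mathcal R^2=\sum_{l\ge2}\frac{l}{b-l}\lambda_l(b)e_l\le\frac{4\Gamma m}{b^3}.$$

The last step uses $m\le b/2$.

The linear part of $v^T\tilde\psi_i$ is $\frac{b-m}{b-1}(\psi(z_i)-\bar\psi)$, where $\bar\psi$ is the node average. It follows that

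$$\mathbb E\big(v^T\tilde\psi_i-\psi(z_i)\big)^2\le Cm/b.$$

Next, $\mathbb E\psi^4\le4\Gamma m\varsigma^2$ gives

$$\mathbb E\Big|\Big(b^{-1}\sum\psi(z_i)^2\Big)^{1/2}-\varsigma\Big|\le2\sqrt{\Gamma m/b}.$$

With $\hat\varsigma_j^2=v^T\hat\Omega_jv$, the triangle inequality yields

$$\mathbb E\big[|\hat\varsigma_j-\varsigma|;\mathcal E\big]\le C\sqrt{m/b}.\tag{14}$$

**5) Quantiles.** Transposing $i$ and $i'$ matches the subsets containing $i$ with those containing $i'$, and changes at most one point. On $\mathcal E$, therefore, $|v^T(H_i-H_{i'})|\le2\sqrt{\Gamma/m}$. Averaging over $i'$ gives $|v^T\hat\psi_i|\le2\sqrt{\Gamma m}$.

The variable $\sqrt n\,v^T(\hat\beta_j^*-\hat\beta_j)$ is a normalized sum of $n$ i.i.d. draws from these values. We claim that

$$\big|\sqrt n(\hat q_{t,j}-v^T\hat\beta_j)-\hat\varsigma_j\Phi^{-1}(t)\big|\le C_t\sqrt{m/n}.$$

The Berry–Esseen error is at most $C\sqrt{m/n}/\hat\varsigma_j$. If this is below $\min(t,1-t)/2$, inverting $\Phi$ proves the claim. Otherwise $\hat\varsigma_j\le C_t\sqrt{m/n}$, and Chebyshev's inequality proves it.

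Averaging over $j$ and using (14) bounds the second term of (7). ∎

## Appendix E: Proof of Theorem 4

An invertible map $(x,y)\mapsto(Mx,\lambda y+u^Tx)$ sends $\beta$ to $M^{-T}(\lambda\beta+u)$. It preserves the slab distance, the losses $|\theta-\beta_V|_V$ and exactness. This proves part 1.

For part 2, the map $y\mapsto2x^T\beta_0-y$ preserves $P$ and sends $T(P)$ to $2\beta_0-T(P)$.

Part 3 takes two steps.

**1) Exact pairs are reproduced.** Suppose that $a\ge0$, $|a|\le\sqrt3$, the pair $(\mu_a,V_1)$ is exact, and $\Theta$ is $(1-4\gamma)$-close with $V_1$ in the role of $W$. We claim that $g_\Theta(a)=\beta_{V_1}$.

By equivariance take $V_1=I$. The candidate $(I,a,0)$ gives $F_a(\theta,\xi)\ge|\theta|^2+L^2|\xi-a|^2$. So it suffices to prove $J(0,a)\le0$.

Candidates whose pair is not exact have nonpositive value, by (12) and $\Delta\le\eta$. Exact candidates with $R\ge1/100$ do too, since $|\beta_V|_V^2\le\Lambda^3$ and $L\ge6000\Lambda^3$.

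Now take an exact candidate with $R<1/100$ and $\beta_V\ne0$. We may assume $c\ge0$, since taking absolute values preserves $\mu_c$ and does not increase $R$. Put $u=x^T\beta_V$ and $r=y-u$. The two normal equations give

$$\sum a_ic_iu_i^2=\sum a_i(c_i-a_i)u_iy_i+\sum c_i(c_i-a_i)u_ir_i+\int ur\,d\nu.$$

By Cauchy–Schwarz, exactness and $V\preceq\Lambda I$, the right side is at most $14\Lambda R|\beta_V|$. The left side is at least

$$|\beta_V|^2\big(\mu_a\{|u|>|\beta_V|\}-\sqrt3R\big)\ge|\beta_V|^2(0.31-2\eta-0.018)\ge|\beta_V|^2/11.$$

Hence $|\beta_V|_V\le154\Lambda^{3/2}R\le LR$, which proves the claim.

**2) Gaussian samples give exact pairs.** Take $W=I$. Put

$$S=\sum a_i^2x_ix_i^T,\qquad Y=\sum a_i^2x_iy_i,\qquad \tilde\beta=S^{-1}Y.$$

For $C_0$ and $C_1$ large, the following hold with probability at least $1-Cm^{-4}$:

$$\max\big\{\|\mu_a-N_I\|,\ \|S-I\|_{\rm op},\ |\tilde\beta|\big\}\le\eta/2,\qquad \max_i|x_i^T\tilde\beta|\le1,\qquad \sum(1+y_i^2)x_ix_i^T\preceq8mI.$$

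The bound on $\mu_a$ is (9). The bound on $S$ is the sub-Gaussian covariance bound [22, Thm. 4.6.1]. The two bounds involving $\tilde\beta$ hold because, given $a$ and the $x_i$, it is centered Gaussian with covariance at most $3S^{-1}/m$.

For the last bound, condition on the $y_i$ and put $\omega_i=(1+y_i^2)^{1/2}$. By the Chevet–Gordon inequality and Gaussian concentration, the matrix with rows $\omega_ix_i^T$ has norm at most $|\omega|+(\sqrt p+\sqrt{8\log m})\max_i\omega_i$, except with probability $m^{-4}$. Under the size condition this is at most $\sqrt{8m}$ with the required probability.

Let $V_1$ have coefficient $\tilde\beta$, design covariance $I$ and noise variance 1. Pinsker's inequality gives $\|N_{V_1}-N_I\|\le|\tilde\beta|/2$. On the event above,

$$\int(y-x^T\tilde\beta)^2xx^T\,d\mu_a\preceq48I,$$

so $(\mu_a,V_1)$ is exact. The set $\Theta(N_I)$ contains $V_1$ and lies within $1/2+\gamma\le1-4\gamma$ of it. Step 1 gives $g(a)=\tilde\beta$.

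When $\|S-I\|_{\rm op}\le\eta/2$, the conditional second moment of $v^T(\tilde\beta-Y)=v^T(S^{-1}-I)Y$ is at most $C\eta^2/m$. The exceptional event contributes $O(m^{-2})$, since $g$ is bounded and $v^TY$ has bounded fourth moment. Averaging over $a$ by Jensen's inequality,

$$\mathbb E\Big(v^Th-\frac1m\sum v^Tx_iy_i\Big)^2\le\frac{C\eta^2}{m}.$$

The first-order Hoeffding component of this difference has variance $m^{-1}\mathbb E(v^T\psi_P-v^Txy)^2$. This proves part 3. ∎

## References

[1] E. Mozafari-Majd and V. Koivunen, "Two-stage robust and sparse distributed statistical inference for large-scale data," arXiv:2208.08230, 2022.

[2] A. Kleiner, A. Talwalkar, P. Sarkar and M. I. Jordan, "A scalable bootstrap for massive data," *J. R. Stat. Soc. B*, vol. 76, 2014.

[3] V. J. Yohai and R. H. Zamar, "High breakdown-point estimates of regression by means of the minimization of an efficient scale," *J. Amer. Statist. Assoc.*, vol. 83, 1988.

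[4] M. Salibián-Barrera and R. H. Zamar, "Bootstrapping robust estimates of regression," *Ann. Statist.*, vol. 30, 2002.

[5] S. Basiri, E. Ollila and V. Koivunen, "Robust, scalable, and fast bootstrap method for analyzing large scale data," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[6] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[7] P. L. Davies, "On locally uniformly linearizable high breakdown location and scale functionals," *Ann. Statist.*, vol. 26, 1998.

[8] M. Salibián-Barrera and R. H. Zamar, "Uniform asymptotics for robust location estimates when the scale is unknown," *Ann. Statist.*, vol. 32, 2004.

[9] M. Omelka and M. Salibián-Barrera, "Uniform asymptotics for S- and MM-regression estimators," *Ann. Inst. Statist. Math.*, vol. 62, 2010.

[10] P. L. Davies, "Aspects of robust linear regression," *Ann. Statist.*, vol. 21, 1993.

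[11] C. Gao, "Robust regression via multivariate regression depth," *Bernoulli*, vol. 26, 2020.

[12] B. Zhu, J. Jiao and J. Steinhardt, "Generalized resilience and robust statistics," *Ann. Statist.*, vol. 50, 2022.

[13] D. L. Donoho and A. Montanari, "Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$," arXiv:1503.02106, 2015.

[14] J. A. Soloff, R. F. Barber and R. Willett, "Stability via resampling: statistical problems beyond the real line," arXiv:2405.09511, 2024.

[15] A. Chakraborty, Y. Luo and R. F. Barber, "Stability and accuracy trade-offs in statistical estimation," arXiv:2601.11701, 2026.

[16] V. Iverson, G. Kamath, A. Mouzakis and A. Smith, "Robust statistical estimators with bounded empirical sensitivity," arXiv:2605.21860, 2026.

[17] D. L. Donoho and R. C. Liu, "The 'automatic' robustness of minimum distance functionals" and "Pathologies of some minimum distance estimators," *Ann. Statist.*, vol. 16, 1988.

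[18] D. Azagra, E. Le Gruyer and C. Mudarra, "Kirszbraun's theorem via an explicit formula," arXiv:1810.10288, 2018.

[19] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[20] S. Wager and S. Athey, "Estimation and inference of heterogeneous treatment effects using random forests," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[21] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[24] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.
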